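# Weakly Convex Optimization with Heavy-Tailed Subgradients and Exact Function Values: Tight Exponents in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $\varepsilon$-stationary point of the Moreau envelope of a Lipschitz weakly convex function on $\mathbb R^d$. Each oracle call returns the exact function value and an unbiased subgradient with bounded $p$-th central moment ($p$-BCM), $p\in(1,2]$. Let $d=\lceil\varepsilon^{-a}\rceil$ for any fixed $a>0$, with the other parameters fixed and positive. We prove that the minimax complexity of randomized algorithms at constant confidence is, up to logarithmic factors,
$$\min\big\{d^2\varepsilon^{-2},\ \ d^{(2-p)/p}\varepsilon^{-4},\ \ \varepsilon^{-(3p-2)/(p-1)}\big\}.$$
Smooth functions need only $O(d\varepsilon^{-2})$ calls to this oracle, so weakly convex problems are polynomially harder whenever $a<p/(p-1)$. The middle rate is attained by a clipped subgradient method that occasionally measures its own bias by finite differences. For $p<2$ and $2p/(3p-2)<a<p/(p-1)$, it is polynomially faster than every method that uses only subgradients or only values.

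## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is Lipschitz and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. Subgradients are observed with noise whose variance may be infinite.

Zhu, Xu and Ji (2025) proved that clipped stochastic subgradient descent (SsGD) reaches $\varepsilon$-stationarity with $\widetilde O(\varepsilon^{-2p/(p-1)})$ samples under $p$-BCM noise. They compared this with the smooth lower bound $\Omega(\varepsilon^{-(3p-2)/(p-1)})$ of Zhang et al. (2020), and left open whether the weakly convex and smooth classes have the same complexity. An in-expectation upper bound with the smooth exponent has since been reported (Tyurin et al., 2026). This suggests that non-smoothness and heavy tails do not interact.

That comparison lets the dimension be arbitrarily large. The standard oracle for non-convex stochastic lower bounds (Arjevani et al., 2023) also returns $f(x)$ exactly, and only a very large dimension makes this information useless. Such an oracle arises when the forward computation is exact and differentiation is randomized, as in randomly truncated backpropagation (Tallec and Ollivier, 2017). We therefore keep track of the dimension and ask two questions.

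*Q1: How much of the cost of infinite variance can function values remove?*

*Q2: Under this oracle, is weakly convex optimization with heavy-tailed noise harder than smooth optimization for every algorithm?*

We answer both when $d=\lceil\varepsilon^{-a}\rceil$ and the other parameters are fixed. The table gives the exponent $e$ in the complexity $\varepsilon^{-e+o(1)}$.

| Class | Information | Exponent |
|---|---|---|
| weakly convex | exact values and $p$-BCM subgradients | $2+\min\{2a,\ 2+\frac{2-p}{p}a,\ \frac p{p-1}\}$ |
| weakly convex | $p$-BCM subgradients only | $2+\frac p{p-1}$ |
| weakly convex | exact values only | $2+\min\{2a,\ 2+a\}$ |
| weakly convex | exact values and exact subgradients | $2+\min\{a,\ 2\}$ |
| smooth | exact values | at most $2+a$ (classical) |

Our contributions are as follows.

- **An algorithm.** We add rare finite-difference corrections to clipped SsGD. The method needs $O(d^{(2-p)/p}\varepsilon^{-4})$ calls, with a high-probability guarantee of the form used by Zhu, Xu and Ji (Theorem 1).
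- **A lower bound for all randomized algorithms.** It applies whenever $\rho\Delta/\varepsilon^2$ is large and polynomially bounded in both $d$ and $G/\varepsilon$, where $\Delta$ is the initial gap and $G$ the Lipschitz constant (Theorem 3). One construction makes all four weakly convex rows tight, even when the number of descent stages far exceeds the dimension.
- **A separation.** For $p<2$ and $d=\lceil\varepsilon^{-2}\rceil$, smooth problems with heavy tails cost $O(\varepsilon^{-4})$, and so do weakly convex problems with finite variance. With both difficulties present, the cost is $\widetilde\Theta(\varepsilon^{-2-4/p})$.

## 2 Related work

### 2.1 Upper bounds

The Moreau-envelope analysis of SsGD is due to Davis and Drusvyatskiy (2019). We combine it with the usual clipping estimates, as Zhu, Xu and Ji (2025) do. We claim no novelty for the dimension-free exponent $(3p-2)/(p-1)$. El Bakkali et al. (2026) treat a different model, in which the function values themselves are heavy-tailed.

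Removing bias with a rare expensive correction is a known device (Rhee and Glynn, 2015; Asi et al., 2021). Taking finite differences of a non-smooth function at a random point, and using them in a cutting-plane method, follows Lee, Sidford and Vempala (2018). Theorem 2 is a routine use of their idea.

### 2.2 Lower bounds

Li and Pan (2026) prove the bound $\Omega(\rho\Delta G^2/\varepsilon^4)$ for weakly convex functions with an exact oracle. They chain max-affine blocks, and Kornowski (2026) uses a related block construction for general non-smooth problems. The oracle of Li and Pan returns the full subdifferential, whereas ours returns one subgradient. Their dimension is at least of the order of the number of queries. Our construction reuses coordinates.

Xia and Yuan (2026) give exact-value lower bounds for smooth and Goldstein stationarity. We also recall a near-quadratic lower bound for convex minimization from exact values, announced by Kerger in 2026. We claim no priority for the value-only case of Lemma 2.

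Hidden orthonormal directions and soft projection come from Carmon et al. (2020). Hiding a gradient behind a rare event comes from Arjevani et al. (2023) and Zhang et al. (2020). Lemma 2 uses the rectangle property of communication protocols, in the spirit of Woodruff and Zhang (2012).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathrm{clip}_\lambda$ for projection onto the centered ball of radius $\lambda$. The Fréchet subdifferential $\partial f(x)$ of a weakly convex function is the convex subdifferential of $f+\frac\rho2\|\cdot\|^2$ shifted by $-\rho x$. The convex sum and maximum rules therefore apply.

**Assumption 3.1.** The function $f$ is $\rho$-weakly convex and $G$-Lipschitz on $\mathbb R^d$, and $f(0)-\inf f\le\Delta$.

**Assumption 3.2.** A call at $x$ returns $f(x)$ and $g(x,\zeta)$ for a fresh independent $\zeta$, where
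$$\mathbb E\,g(x,\zeta)\in\partial f(x),\qquad \mathbb E\|g(x,\zeta)-\mathbb E\,g(x,\zeta)\|^p\le\sigma^p.$$

The Moreau envelope is $f_{1/2\rho}(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$. Its minimizer $\hat x$ satisfies
$$\nabla f_{1/2\rho}(x)=2\rho(x-\hat x)\in\partial f(\hat x).\tag{2}$$

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f_{1/2\rho}(x)\|\le\varepsilon$. The complexity $\mathsf T$ is the least $T$ such that some randomized algorithm with at most $T$ calls outputs such a point with probability at least $2/3$, for every $(f,g)$ satisfying both assumptions. The algorithm knows all parameters.

By (2) we may assume $\varepsilon\le G$. Throughout,
$$q=\frac p{p-1},\qquad K=\frac{\rho\Delta}{\varepsilon^2},\qquad \gamma=\frac G\varepsilon,\qquad \kappa=\frac\sigma\varepsilon .$$
Note that $1-2/q=(2-p)/p$. Implied constants may depend on $p$.

## 4 Main results

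### 4.1 Clipped SsGD with audits under the $p$-BCM noises

Let $D_h(y)$ be the vector with coordinates $(f(y+he_k)-f(y))/h$. Put $r=\varepsilon^2/(256\rho G\sqrt d)$, and choose $h>0$ with $2Gdh(\rho+G/r)\le\varepsilon^2/(256d)$.

**Algorithm 1 (clipped SsGD with audits).** The inputs are $\lambda,\alpha,V,T$. Set $x_1=0$, $\eta=\varepsilon^2/(64\rho V)$ and $\Lambda=16V/\varepsilon$. For $t=1,\dots,T$:

1. Draw $y_t$ uniformly from $x_t+[-r,r]^d$ and set $\tilde g_t=\mathrm{clip}_\lambda(g(y_t,\zeta_t))$.
2. With probability $\alpha$, *audit*: average $d$ fresh samples of $\mathrm{clip}_\lambda(g(y_t,\zeta))$ to get $\bar g_t$, and add $d\,(D_h(y_t)-\bar g_t)$ to $\tilde g_t$.
3. Set $g_t=\mathrm{clip}_\Lambda(\tilde g_t)$ and $x_{t+1}=x_t-\eta g_t$.

We use three tunings. Tuning (a) ignores values and tuning (c) ignores subgradients.

| Tuning | $\alpha$ | $\lambda$ | $V$ |
|---|---|---|---|
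| (a) | $0$ | $\max\{2G,\ \sigma(32\kappa)^{1/(p-1)}\}$ | $5G^2+32\sigma^p\lambda^{2-p}$ |
| (b) | $1/d$ | $\max\{2G,\ \sigma d^{1/p}\}$ | $5G^2+32\sigma^p\lambda^{2-p}$ |
| (c) | $1/d$ | $0$ | $3dG^2$ |

**Theorem 1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$ and $T=\lceil400V\varepsilon^{-2}(K+\gamma\log(3/\delta))\rceil$. With the best of the three tunings, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla f_{1/2\rho}(x_t)\|^2\le\varepsilon^2$$
*and the number of calls is*
$$O\Big(\big(K+\gamma\log(3/\delta)\big)\min\big\{\gamma^2+\kappa^q,\ \ \gamma^2+d^{1-2/q}\kappa^2,\ \ d\gamma^2\big\}\Big).$$
*The three terms correspond to tunings (a), (b) and (c).*

In small dimension, cutting planes do better.

**Theorem 2.** *Under the same assumptions, for every $\delta\in(0,1)$, some algorithm that uses only values finds an $\varepsilon$-stationary point with probability at least $1-\delta$ in $O((K+1)d^2\log(32\gamma))$ calls. If $\sigma=0$, then $O((K+1)d\log(32\gamma))$ calls to the full oracle suffice.*

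#### 4.1.1 Proof sketch

Without audits, $\lambda$ must be large enough to make the clipping bias smaller than $\varepsilon$. This is what makes heavy tails expensive. Tuning (b) instead accepts a bias of order $\sigma d^{-1/q}$. An audit measures this bias with $2d$ calls, and audits occur once in $d$ steps on average. The correction therefore has constant average cost and adds only $O(G^2+\sigma^2d^{1-2/q})$ to the second moment.

Let $\mathbb E_t$ denote expectation given the history before step $t$.

**Lemma 1.** *Under each tuning, $\|\mathbb E_t\tilde g_t-\mathbb E_t\nabla f(y_t)\|\le\varepsilon/16$ and $\mathbb E_t\|\tilde g_t\|^2\le V$.*

Theorem 1 then follows from descent of the envelope and a martingale bound (Appendix C).

### 4.2 Lower bounds under the $p$-BCM noises

**Theorem 3.** *For every integer $L\ge1$ and $p\in(1,2]$ there are $c,C>0$ with the following property. Let $\sigma\ge0$ and*
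$$C\le K\le\min\{d,\gamma\}^L.\tag{3}$$
*Consider any randomized algorithm that makes at most*
$$\frac{cK}{\log^2d}\Big(\min\{d,\gamma^2\}+\min\big\{d^2,\ d\gamma^2,\ d^{1-2/q}\kappa^2,\ \kappa^q\big\}\Big)$$
*calls. For some $(f,g)$ on $\mathbb R^d$ satisfying Assumptions 3.1 and 3.2, its output is $\varepsilon$-stationary with probability at most $1/2$.*

**Corollary 1.** *If (3) holds and $G\le\max\{\sigma,\varepsilon\sqrt d\}$, then*
$$\mathsf T=\widetilde\Theta\Big(K\min\big\{d^2,\ \ d\gamma^2,\ \ \gamma^2+d^{1-2/q}\kappa^2,\ \ \gamma^2+\kappa^q\big\}\Big).$$
*Here $\widetilde\Theta$ hides logarithms of $d$ and $\gamma$, and constants depending on $p$ and $L$.*

**Corollary 2.** *Fix $p\in(1,2]$ and $a,\rho,\Delta,G,\sigma>0$. Let $d=\lceil\varepsilon^{-a}\rceil$ and $\varepsilon\to0$. Then the exponents in the table of Section 1 hold.*

For $a<q$ the weakly convex exponent is strictly larger than $2+a$, which answers Q2 affirmatively in that range. For example, take $p=6/5$ and $a=2$. The bound of Zhu, Xu and Ji has exponent $12$. The optimal exponent is $8$ with subgradients alone, $6$ with values alone, and $16/3$ with both. For smooth functions it is at most $4$.

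Sub-Weibull noise has finite variance. For $a\ge2$ it therefore gives exponent $4$, the same as no noise.

#### 4.2.1 Proof sketch

The basic obstacle is a maximum of random linear forms. Let $A_1,\dots,A_N\sim\mathcal N(0,I_n/n)$ be independent *rows*, and put
$$\phi(w)=\sqrt N\max_i\langle A_i,w\rangle .$$
A *probe* at $w$ returns $\phi(w)$ and the smallest maximizing index $i$. With probability $\pi$, decided by an independent coin, it also returns $A_i$.

**Lemma 2.** *For any adaptive randomized strategy with $T$ probes, the probability that some probe has $\|w\|\le21$ and $\phi(w)\le-1$ is at most*
$$\frac{441\,T}{N}\Big(\frac{4\log(eN)}n+2\pi\Big).$$

After scaling, the $p$-BCM condition permits $1/\pi\approx(\kappa/\sqrt N)^q$. One obstacle therefore costs about $N\min\{d,(\kappa/\sqrt N)^q\}$ calls. The choice $N\approx\kappa^2d^{-2/q}$ gives $d^{1-2/q}\kappa^2$.

We then force the algorithm through order $K$ independent obstacles that all use the same variable $w$. Overcoming an obstacle uncovers a hidden direction, called a *key*. Moving along the key replaces that obstacle by the next one.

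There may be far more keys than dimensions. We therefore place the obstacles at the leaves of a tree of bounded depth, and let all nodes of one height share a block of coordinates. Appendix D shows that this sharing creates no early stationary points and reveals nothing about later obstacles.

## 5 Conclusion

With exact function values, we determined the complexity exponent of heavy-tailed weakly convex optimization in every polynomial dimension. It exceeds the smooth exponent whenever $d$ is polynomially smaller than $(\sigma/\varepsilon)^{p/(p-1)}$.

Our results do not cover noisy function values. The lower bound does not cover fixed dimension, and it does not address the dependence on $\delta$. A gap also remains when $\sigma>0$ and $G\gg\max\{\sigma,\varepsilon\sqrt d\}$, a range related to Open Problem 1 of Marsden et al. (2025).

## Appendix A. Technical lemmas

**Lemma 3.** *Let $m=\nabla f_{1/2\rho}(x)$, $\|u\|\le G/\rho$ and $g\in\partial f(x+u)$. Then $\langle g,m\rangle\ge\frac12\|m\|^2-4\rho G\|u\|$.*

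*Proof.* By (2) and weak convexity,
$$\Big\langle g-m,\frac m{2\rho}+u\Big\rangle\ge-\rho\Big\|\frac m{2\rho}+u\Big\|^2.$$
Expanding gives $\langle g,m\rangle\ge\frac12\|m\|^2-2\rho\langle g,u\rangle-2\rho^2\|u\|^2$. ∎

**Lemma 4.** *Let $g$ have mean $\mu$, with $\|\mu\|\le\lambda/2$ and $\mathbb E\|g-\mu\|^p\le\sigma^p$. Then $g'=\mathrm{clip}_\lambda(g)$ satisfies*
$$\|\mathbb Eg'-\mu\|\le2\sigma^p\lambda^{1-p},\qquad \mathbb E\|g'-\mu\|^2\le2\sigma^p\lambda^{2-p}.$$

*Proof.* Put $X=\|g-\mu\|$. Then $\|g'-g\|\le X\,1\{X>\lambda/2\}\le X^p(\lambda/2)^{1-p}$. Projection is non-expansive, so $\|g'-\mu\|^2\le\min\{X,2\lambda\}^2\le X^p(2\lambda)^{2-p}$. ∎

**Lemma 5.** *If $y$ is uniform on $x+[-r,r]^d$, then $\partial f(y)=\{\nabla f(y)\}$ almost surely, and*
$$\mathbb E\|D_h(y)-\nabla f(y)\|^2\le2Gdh(\rho+G/r).$$

*Proof.* The first claim follows from Rademacher's theorem. Let $X$ be coordinate $k$ of the error. Then $|X|\le2G$, and weak convexity gives $X\ge-\rho h/2$. Also
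$$\mathbb EX=\frac1h\int_0^h\big(\mathbb E\,\partial_kf(y+te_k)-\mathbb E\,\partial_kf(y)\big)\,dt\le\frac{Gh}r,$$
because the two laws are within $t/(2r)$ in total variation. Hence $\mathbb EX^2\le2G\,\mathbb E|X|\le2G(\mathbb EX+\rho h)$. ∎

## Appendix B. Concentration inequalities

**Lemma 6.** *Let $X_1,\dots,X_T$ be adapted with $|X_t|\le U$. Each of the following holds with probability at least $1-\delta$.*

1. *If $\mathbb E_tX_t=0$ for all $t$, then $\sum X_t\le U^{-1}\sum\mathbb E_tX_t^2+U\log(1/\delta)$.*
2. *If $X_t\ge0$ for all $t$, then $\sum X_t\le2\sum\mathbb E_tX_t+U\log(1/\delta)$.*

*Proof.* Take $u=X_t/U$ in $e^u\le1+u+u^2$ on $[-1,1]$, or in $e^u\le1+2u$ on $[0,1]$. Apply Markov's inequality to the resulting exponential supermartingale. ∎

We also use three standard tail bounds.

- If $X\sim\mathcal N(0,s^2)$, then $\mathbb P(X>t)\le e^{-t^2/2s^2}$ for $t\ge0$.
- If $u$ is uniform on the unit sphere of an $m$-dimensional subspace, then $\mathbb P(|\langle u,y\rangle|\ge t)\le2e^{-mt^2/2\|y\|^2}$.
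- If $A\sim\mathcal N(0,I_n/n)$, then $\|A\|^2\in[3/4,4]$ except with probability at most $2e^{-n/64}$.

## Appendix C. Clipped SsGD with audits under the $p$-BCM noises

### C.1 Proof of Lemma 1

Put $W=\sigma^p\lambda^{2-p}$. Under tunings (a) and (b), Lemma 4 bounds the second moment of a clipped sample by $2G^2+4W$. Under (a) the bias is at most $2\sigma^p\lambda^{1-p}\le\varepsilon/16$, which settles that case.

Under (b) and (c), $\mathbb E_t[\tilde g_t\mid y_t]=D_h(y_t)$. Lemma 5 gives $\mathbb E_t\|D_h(y_t)-\nabla f(y_t)\|^2\le\varepsilon^2/(256d)$, and the bias bound follows.

Under (b) we have $d\sigma^p\le\lambda^p$, so
$$\mathbb E_t\|\bar g_t-\nabla f(y_t)\|^2\le4\sigma^{2p}\lambda^{2-2p}+2W/d\le6W/d.$$
Therefore
$$\mathbb E_t\|\tilde g_t\|^2\le2(2G^2+4W)+2d\,\mathbb E_t\|D_h(y_t)-\bar g_t\|^2\le4G^2+32W+\varepsilon^2/64\le V.$$
Under (c), $\mathbb E_t\|\tilde g_t\|^2=d\,\mathbb E_t\|D_h(y_t)\|^2\le3dG^2$. ∎

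### C.2 Proof of Theorem 1

Let $m_t=\nabla f_{1/2\rho}(x_t)$ and $\ell=\log(3/\delta)$. Using $\hat x_t$ as a trial point gives
$$f_{1/2\rho}(x_{t+1})\le f_{1/2\rho}(x_t)-\eta\langle m_t,g_t\rangle+\rho\eta^2\|g_t\|^2.\tag{4}$$
Clipping at $\Lambda$ adds bias at most $V/\Lambda=\varepsilon/16$. Lemmas 1 and 3 then give
$$\langle m_t,\mathbb E_tg_t\rangle\ge\tfrac12\|m_t\|^2-\tfrac{\varepsilon^2}{64}-\tfrac\varepsilon8\|m_t\|\ge\tfrac38\|m_t\|^2-\tfrac3{64}\varepsilon^2.$$

The variable $X_t=\langle m_t,\mathbb E_tg_t-g_t\rangle$ has $|X_t|\le2G\Lambda=32\gamma V$ and $\mathbb E_tX_t^2\le V\|m_t\|^2$. Apply Lemma 6 three times. With probability at least $1-\delta$,
$$\sum_tX_t\le\tfrac18\sum_t\|m_t\|^2+32\gamma V\ell,\qquad \sum_t\|g_t\|^2\le2TV+\Lambda^2\ell,$$
and there are at most $2T/d+\ell$ audits. Summing (4) and dividing by $\eta$ yields
$$\tfrac14\sum_t\|m_t\|^2\le64KV+\tfrac5{64}T\varepsilon^2+36\gamma V\ell\le\tfrac14T\varepsilon^2.$$

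It remains to count calls. Substituting $\lambda$ shows that $V/\varepsilon^2$ is $O(\gamma^2+\kappa^q)$, $O(\gamma^2+d^{1-2/q}\kappa^2)$ and $O(d\gamma^2)$ under the three tunings. Tuning (a) makes $T$ calls, and the others make at most $5T+2d\ell$.

The term $2d\ell$ is absorbed under (c). Under (b) it is absorbed if $d\le\kappa^q$, since then $d\le d^{1-2/q}\kappa^2$. If $d>\kappa^q$, then $\kappa^q\le d^{1-2/q}\kappa^2$ and we use (a) in place of (b). ∎

### C.3 Proof of Theorem 2

Put $r_0=\varepsilon/(2\rho)$ and $\Delta_0=\rho r_0^2$. At a center $x$, let $\varphi(y)=f(y)+\frac\rho2\|y-x\|^2$, and let $\mathcal B$ be the ball of radius $r_0$ about $x$. The function $\varphi$ is convex, and it is $2G$-Lipschitz on the ball of radius $2r_0$.

Suppose $x$ is not $\varepsilon$-stationary, so $\|\hat x-x\|>r_0$. Strong convexity of the proximal problem gives $\varphi(\hat x)\le f(x)-\rho\|\hat x-x\|^2$. Convexity along the segment to $\hat x$ then gives $\min_{\mathcal B}\varphi\le f(x)-\Delta_0$.

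Starting from $\mathcal B$, make $\lceil3d\log(32\gamma)\rceil$ cuts as follows. At the centroid $z$ of the current set, draw $y$ uniformly from $z+[-r,r]^d$ and put $\tilde g=D_h(y)+\rho(y-x)$. Discard all $u$ with $\langle\tilde g,u-z\rangle\ge0$, and stop if nothing remains. If $\|D_h(y)-\nabla f(y)\|\le\varepsilon/32$, every discarded $u$ satisfies
$$\varphi(u)\ge\varphi(z)-4Gr\sqrt d-\varepsilon r_0/16\ge\varphi(z)-\Delta_0/4.$$

A halfspace through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Shrink $\mathcal B$ by the factor $1/(32\gamma)$ toward a minimizer of $\varphi$ on $\mathcal B$. On the shrunken ball $\varphi\le\min_{\mathcal B}\varphi+\Delta_0/4$, and by volume one of its points is discarded. Some centroid therefore has $f(z)\le f(x)-\Delta_0/2$.

The algorithm moves to such a centroid if it finds one, and otherwise outputs $x$. There are at most $8K+1$ centers, and each cut costs $d+2$ calls. By Lemma 5 and Markov's inequality, a small enough $h$ makes all the finite differences accurate with probability $1-\delta$. If $\sigma=0$, one call at $z$ gives an exact cut. ∎

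## Appendix D. Lower bounds under the $p$-BCM noises

### D.1 Proof of Lemma 2

Condition on the strategy's seed and on the coins, and suppose $k$ coins call for a full row. Let $\Pi$ be the transcript and $\mu_i=\mathbb E[A_i\mid\Pi]$.

*Step 1: the rows are independent given $\Pi$.* Suppose this holds before a probe $w$. The answer with index $i$ and inner product $y$ imposes the conditions
$$\langle A_i,w\rangle=y,\qquad\langle A_j,w\rangle<y\ \ (j<i),\qquad\langle A_j,w\rangle\le y\ \ (j>i),$$
and possibly fixes $A_i$. Each condition concerns a single row. Disintegrating the law of $A_i$ and applying Fubini's theorem shows that the new conditional law is again a product.

It follows that $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle A_i,A_j\rangle=0$ for $i\ne j$. For $\bar A=N^{-1/2}\sum_iA_i$ this gives
$$\mathbb E\big\|\mathbb E[\bar A\mid\Pi]\big\|^2=\frac1N\sum_i\mathbb E\|\mu_i\|^2.\tag{5}$$

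*Step 2: the posterior means are small.* The vector $Z=\sqrt n(A_1,\dots,A_N)$ is standard Gaussian. Write $\mathbb E[Z\mid\Pi]=m(\Pi)$, and extend $m$ and the strategy measurably to all formal transcripts.

For $\iota\in[N]^T$, let $\Pi_\iota$ be the transcript obtained by answering probe $t$ as if row $\iota_t$ were the maximizer. It consists of at most $T+nk$ adaptive linear measurements of $Z$. Orthonormalize them and pad their number to $\min\{T+nk,Nn\}$. Let $Q$ be the projection onto their span.

The outcomes are independent standard normals. Given them, $(I-Q)Z$ is standard Gaussian on the orthogonal complement. With $m=m(\Pi_\iota)$, integrating out $(I-Q)Z$ gives
$$\mathbb E\,e^{\frac12\langle Z,m\rangle-\frac14\|m\|^2}\le\mathbb E\,e^{\frac12\langle QZ,m\rangle-\frac14\|Qm\|^2}\le\mathbb E\,e^{\frac14\|QZ\|^2}\le2^{(T+nk)/2}.$$

The true transcript always equals some $\Pi_\iota$. The same expectation with $m=m(\Pi)$ is therefore at most $N^T2^{(T+nk)/2}$. Since $\mathbb E\langle Z,m(\Pi)\rangle=\mathbb E\|m(\Pi)\|^2$, Jensen's inequality gives
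$$n\sum_i\mathbb E\|\mu_i\|^2=\mathbb E\|m(\Pi)\|^2\le4T\log N+2(T+nk).\tag{6}$$

*Step 3: success needs a large posterior mean.* Success and the first successful probe $w$ are determined by $\Pi$. On success, $\langle\bar A,w\rangle\le\phi(w)\le-1$, so $\|\mathbb E[\bar A\mid\Pi]\|\ge1/21$. Apply Markov's inequality with (5) and (6), and average using $\mathbb Ek=\pi T$. ∎

### D.2 The hard instance

Take integers $10^6\le N\le b\le n/2$ with $b$ even, together with $H\ge1$ and $b_0\in[b]$. Set
$$B=800,\qquad R=6\sqrt b,\qquad M_k=(100b)^{k-1}.$$
The variable is $x=(w,x^1,\dots,x^H)\in(\mathbb R^n)^{H+1}$.

**The tree.** Consider an ordered tree with leaves at height $0$ and root $o$ at height $H$. The root has $b_0$ children and every other internal node has $b$. Write $b_v$ for the number of children of $v$, and $vj$ for its $j$-th child.

Each leaf $v$ has rows $A_{v,1},\dots,A_{v,N}$ and a function $\phi_v$ as in Lemma 2. Each internal node $v$ has uniformly random orthonormal *keys* $u_{v,1},\dots,u_{v,b_v}\in\mathbb R^n$. The data of different nodes are independent.

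**Auxiliary functions.** Define $\Phi$ and $\psi$ by $\Phi(0)=\psi(0)=0$ and
$$\Phi'(z)=B\min\big\{1,\ \mathrm{dist}(z,[-1,1]\cup[3,\infty))\big\},\qquad\psi'(z)=\min\{1,(3-z)_+\}.$$
Thus $\Phi=0$ on $[-1,1]$, $\Phi=B$ on $[3,\infty)$, and $\psi(z)=z$ for $z\le2$.

Define $S(y)=y$ for $\|y\|\le R$, and $S(y)=(2/t-1/t^2)y$ for $t=\|y\|/R\ge1$. Then $\|S\|\le2R$. Outside the ball, with $e=y/\|y\|$, the Jacobian is
$$(2/t-1/t^2)(I-ee^\top)+t^{-2}ee^\top.$$
It equals $I$ at $t=1$, has norm at most $1$, and is $O(1/R)$-Lipschitz.

**Node functions.** For a leaf $v$, put
$$F_v(w)=2+\max\{\phi_v(w),\beta(w)\},\qquad\beta(w)=-5+4\sqrt N(\|w\|-20)_+.$$
For a node $v$ of height $k\ge1$, put $z_l=z_{v,l}(x)=\langle u_{v,l},S(x^k/M_k)\rangle$ and
$$P_j=\tfrac32Bb_v-2\sum_{l}\Phi(z_l)-\sum_{l<j}\big(B-\Phi(z_l)\big)-\Phi(z_j),$$
$$F_v=\max_{j\in[b_v]}\max\big\{M_kP_j+F_{vj},\ \ M_kP_j-M_k\psi(z_j)\big\}.\tag{7}$$
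We call the two terms in (7) *child piece $j$* and *key piece $j$*. In $P_j$, each $\Phi(z_l)$ has coefficient $-1$, $-2$ or $-3$. Finally, let
$$F=F_o+4B\sqrt b\Big((\|w\|-20)_++\sum_{k=1}^H(\|x^k\|-RM_k)_+\Big).$$
Let $\mathcal D$ be the product of balls on which the added penalty vanishes, and $\mathcal N_{\mathcal D}$ its normal cone.

**The oracle.** Unfolding (7) writes $F_o$ as a finite maximum of terms. Each term follows a path down the tree and ends in a key piece, a row, or $\beta$. Fix an order of these terms in which the rows of each leaf appear in increasing order.

Take the gradient of the first active term and add that of the penalty, using least-norm subgradients for $\beta$ and the penalty. This gives an element of $\partial F(x)$. If the term ends in a row $A_{v,i}$, replace its contribution $\sqrt NA_{v,i}$ by $(\xi/\pi)\sqrt NA_{v,i}$, where $\xi\sim\mathrm{Bernoulli}(\pi)$. The resulting oracle is unbiased.

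**The good event.** For a leaf $v$ let $w_v=-N^{-1/2}\sum_iA_{v,i}$. Let $\mathcal E$ be the event that for all leaves $v$, all other leaves $v'$, and all $i$,
$$\|A_{v,i}\|\le2,\qquad\|w_v\|\le2,\qquad\phi_v(w_v)\le-\tfrac12,\qquad\phi_{v'}(w_v)\le\tfrac12.$$
We have $\sqrt N\langle A_{v,i},w_v\rangle=-\|A_{v,i}\|^2-\langle A_{v,i},\sum_{j\ne i}A_{v,j}\rangle$. Given $A_{v,i}$ of norm at most $2$, the last term is centered Gaussian with variance at most $4N/n$. The same holds for $\sqrt N\langle A_{v',i},w_v\rangle$ given $w_v$ of norm at most $2$. By Appendix B,
$$\mathbb P(\mathcal E^c)\le6Nb^{2H}e^{-n/(128N)}.\tag{8}$$

**Lemma 7.** *The following hold on $\mathcal E$.*

1. *For a leaf, $2\le F_v-\beta\le47\sqrt b$. For a non-root node of height $k\ge1$, $|F_v-\beta|\le312M_{k+1}$.*
2. *$F(0)-\inf F\le3200\,b_0M_H$.*
3. *$F$ is $8B\sqrt{b(H+1)}$-Lipschitz and $\rho_0$-weakly convex, for an absolute constant $\rho_0\ge1$. Outside $\mathcal D$, all its subgradients have norm at least $1$.*

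*Proof.* (1) For a leaf, $\phi_v(w)\le2\sqrt N\|w\|\le40\sqrt N+5+\beta(w)$.

At an internal node, $\|z\|\le12\sqrt b$. Hence $\sum_l|\Phi(z_l)|\le12Bb$ and $|P_j|\le38Bb$. Also $-M_k\psi(z_j)-\beta\le17\sqrt bM_k$. By induction, $\max\{F_{vj},-M_k\psi(z_j)\}$ is within $BbM_k$ of $\beta$. Thus $|F_v-\beta|\le39BbM_k=312M_{k+1}$.

(2) Leaves have $F_v(0)=2$, so part 1 gives $F(0)\le(\frac32Bb_0+312)M_H$. Child piece $1$ of the root gives $F\ge(\frac32Bb_0-3Bb_0-317)M_H$ everywhere. Subtract the two bounds.

(3) Each term of $F_o$ is a sum of functions of separate blocks. Its $w$-part is convex and $4\sqrt b$-Lipschitz. Its $x^k$-part is $M_k$ times a separable function of $z$, whose coordinate derivatives are bounded by $3B+1$ and are $(3B+1)$-Lipschitz.

By the chain rule, the $x^k$-gradient has norm at most $(3B+1)\sqrt b$ and Lipschitz constant $O((1+\sqrt b/R)/M_k)=O(1)$. Taking maxima and adding the convex penalty preserve weak convexity. In a block outside its ball, the penalty gradient has norm $4B\sqrt b\ge(3B+1)\sqrt b+1$. ∎

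### D.3 Stationarity requires every key of the root

**Lemma 8.** *On $\mathcal E$, if $\mathrm{dist}(0,\partial F(x))<2^{-H}/40$, then $z_{o,l}(x)>2$ for all $l\in[b_0]$.*

*Proof.* By Lemma 7, $x\in\mathcal D$. There the subgradients of the penalty lie in $\mathcal N_{\mathcal D}(x)$. It suffices to prove the following claim by induction on the height $k\ge1$ of a node $v$.

*Claim.* If $g\in\partial F_v(x)$, $\nu\in\mathcal N_{\mathcal D}(x)$ and $\|g+\nu\|<2^{-k}/40$, then $z_{v,l}>2$ for all $l$. If also $v\ne o$, then $F_v(x)<-2M_{k+1}$.

Write $g$ as a convex combination of subgradients of the active pieces in (7), with weight $\omega_l$ on key piece $l$. On $\mathcal D$ the map $S$ acts as the identity. Block $k$ of $g$ is therefore
$$g^k=-\sum_l\theta_lu_{v,l},\qquad\theta_l\ge\Phi'(z_l)+\omega_l\psi'(z_l)\ge0,$$
with $\theta_l=0$ whenever $z_l\ge3$.

Block $k$ of $\nu$ is a nonnegative multiple of $x^k$, and it vanishes unless $\|x^k\|=6\sqrt bM_k$. In that case
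$$\langle g^k,x^k\rangle\ge-3M_k\sqrt b\,\|\theta\|=-\tfrac12\|g^k\|\|x^k\|.$$
So in all cases $\|g^k+\nu^k\|\ge\frac12\|\theta\|$, which gives $\|\theta\|\le\frac12$.

Each $z_l$ is thus within $1/(2B)$ of $[-1,1]$ or of $[3,\infty)$. Call $l$ *off* in the first case and *on* in the second. Moreover,
$$\sum_l\big|\Phi(z_l)-B\,1\{l\text{ is on}\}\big|=\sum_l\frac{\Phi'(z_l)^2}{2B}\le\frac1{8B}.$$
Up to an error of at most $1/2$, we therefore have
$$P_l=\tfrac32Bb_v-2B\,\#\{i\text{ on}\}-B\,\#\{i<l:\ i\text{ off}\}-B\,1\{l\text{ is on}\}.\tag{9}$$

Suppose some index is off, and let $j$ be the first one. By (9), $P_l\le P_j-799$ for all $l\ne j$. Since $z_l>-2$ for all $l$ and $z_j<2$, no key piece other than $j$ is active. Also $\omega_j\le\theta_j\le\frac12$, so child pieces carry weight at least $\frac12$.

*Case $k\ge2$.* Lemma 7 gives $F_{vl}\le F_{vj}+624M_k$, so $j$ is the only active child piece. Comparing it with key piece $j$ gives $F_{vj}(x)>-2M_k$.

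Now restrict $g+\nu$ to the blocks below $k$ and divide by $1-\omega_j\ge\frac12$. The result lies in $\partial F_{vj}(x)+\mathcal N_{\mathcal D}(x)$ and has norm below $2^{-(k-1)}/40$. The induction hypothesis gives $F_{vj}(x)<-2M_k$, a contradiction.

*Case $k=1$.* Put $w^*=10w_{vj}$. On $\mathcal E$ we have $\|w^*\|\le20$, $F_{vj}(w^*)=-3$, and $F_{vl}(w^*)\le7$ for $l\ne j$. Every active child piece $l$ therefore satisfies
$$P_l+F_{vl}(w^*)\le P_j-3,\qquad P_l+F_{vl}(w)\ge P_j-2.$$
By convexity, each subgradient of $F_{vl}$ at $w$ has inner product at least $1$ with $w-w^*$. The $w$-block of $\nu$ has nonnegative inner product with $w-w^*$. Since $\|w-w^*\|\le40$, we get $\|g+\nu\|\ge1/80$, again a contradiction.

Hence all indices are on. If $v\ne o$, then (9) and Lemma 7 give
$$F_v(x)\le-400bM_k+\max\{312,47\sqrt b\}M_k<-200bM_k=-2M_{k+1}.\qquad∎$$

### D.4 What a query reveals

Call a leaf *early* if its path takes a child of index at most $b/2$ at every non-root node. There are $J=b_0(b/2)^{H-1}$ early leaves.

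Fix an early leaf $v^*$. For each ancestor $v$, let $j(v)$ be the index of the child leading to $v^*$. The *past* of $v^*$ consists of the keys $u_{v,l}$ and all data in the subtrees $vl$, over all ancestors $v$ and all $l<j(v)$. It contains the rows and the past of every early leaf to the left of $v^*$.

A point $x$ *solves* $v^*$ if $F_{v^*}(w)\le1$. This forces $\phi_{v^*}(w)\le-1$ and $\|w\|\le21$. The point is *blind* for $v^*$ if both of the following hold:

- $|z_{v,l}(x)|<1$ for every ancestor $v$ and every $l\ge j(v)$;
- $\phi_{v'}(w)\le\|w\|/10$ for every later sibling $v'$ of $v^*$.

The *truncated oracle* of $v^*$ is obtained by modifying (7) at each ancestor $v$. Delete the child pieces $l>j(v)$ and the key pieces $l\ge j(v)$, and replace $\Phi(z_l)$ by $0$ for $l\ge j(v)$. Its answer at $x$ can be computed from the past of $v^*$ and one probe of $\phi_{v^*}$ at $w$.

**Lemma 9.** *On $\mathcal E$, suppose $x$ is blind for $v^*$ and does not solve it. Then the true and truncated oracles give the same answer at $x$ for the same coin.*

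*Proof.* Let $v$ be an ancestor of height $k$, and put $j=j(v)$. Blindness gives $\Phi(z_l)=\Phi'(z_l)=0$ for $l\ge j$.

We first show $F_{vj}>M_k$ by induction on $k$. For $k=1$ this says that $x$ does not solve $v^*$. If it holds at $v\ne o$, then $P_j\ge\frac32Bb-2B(j-1)\ge400b$, and so $F_v>M_{k+1}$.

For $l\ge j$ we have $P_l=P_j-B(l-j)$ and $-M_k\psi(z_l)<M_k$. Hence the key pieces $l\ge j$ lie strictly below child piece $j$.

For $l>j$ we have $F_{vl}\le F_{vj}+624M_k$. When $k\ge2$ this is Lemma 7. When $k=1$, blindness gives $F_{vl}\le\beta+9\le F_{vj}+7$. Since $B>624$, the child pieces $l>j$ are also inactive.

Thus truncation deletes only inactive terms, and it changes neither the value nor the gradient of any other term. ∎

### D.5 Proof of Theorem 3

Constants in this proof depend only on $p$ and $L$.

**Parameters.** Put
$$n=\Big\lfloor\frac d{2L+1}\Big\rfloor,\qquad s=80\cdot4^L\varepsilon,\qquad\tau=\frac{\rho_0s}\rho,\qquad K'=\frac\Delta{3200s\tau}.$$
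Then $K'$ is a constant multiple of $K$, and $K'\le K$. Let $b$ be the largest even integer at most $c_1\min\{d/\log d,\gamma^2\}$, where $c_1$ is small. If $C$ is then large enough, (3) gives $K'\ge1$ and
$$\max\{10^6,K^{1/(2L)}\}\le b\le n/2.$$

Let $H$ be the largest integer with $M_H\le K'$, and put $b_0=\min\{b,\lfloor K'/M_H\rfloor\}$. Then
$$H\le2L,\qquad K'/100\le b_0M_H\le K',\qquad J=b_0M_H/200^{H-1}\ge c_2K.$$
We choose $N\in[10^6,b]$ at the end. Put $\pi=\min\{1,(4s\sqrt N/\sigma)^q\}$, with $\pi=1$ if $\sigma=0$.

Define $f(x)=s\tau F(x/\tau)$, ignoring any unused coordinates, and scale the oracle accordingly. On $\mathcal E$, Lemma 7 gives Assumption 3.1 when $c_1$ is small. The noise is zero if $\pi=1$. Otherwise its $p$-th moment is at most $(2s\sqrt N)^p\cdot2\pi^{1-p}\le\sigma^p$, so Assumption 3.2 holds. By (8), $\mathbb P(\mathcal E)\ge1/2$ for small $c_1$.

From now on, points are written in the coordinates of $F$. Suppose $\mathcal E$ holds and the output $x$ is $\varepsilon$-stationary. By (2), $x$ is within distance $\varepsilon/(2\rho\tau)<1$ of a point where $F$ has a subgradient of norm at most $\varepsilon/s<2^{-H}/40$. The function $z_{o,b_0}$ is $1$-Lipschitz, so Lemma 8 gives $z_{o,b_0}(x)>1$. Therefore a successful output is not blind for any early leaf.

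**An ideal run.** Put
$$T_0=\Big\lfloor\frac N{7056\,(4\log(eN)/n+2\pi)}\Big\rfloor\ge4 .$$
Consider an algorithm with at most $JT_0/4$ calls, and treat its output as one more query.

Run it with a pointer that starts at the leftmost early leaf. At each query, probe the current leaf. If the query solves it, move the pointer to the next early leaf and repeat with the same query. If no early leaf remains, the run *finishes*. Once the query fails to solve the current leaf, answer with that leaf's truncated oracle. We do not condition this run on $\mathcal E$.

*The run rarely finishes.* Call a leaf *quick* if it is solved within its first $T_0$ probes. Its rows are independent of its past and of everything that happened before it became current. By Lemma 2, it is quick with probability at most $1/16$.

A solved leaf that is not quick accounts for at least $T_0$ answered queries. There are at most $JT_0/2$ queries, so finishing requires at least $J/2$ quick leaves. By Markov's inequality, this has probability at most $1/8$.

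*Answered queries are usually blind.* Fix $t$ and an early leaf $v^*$. Condition on the seed, the coins, and the past and rows of $v^*$. These determine whether query $t$ is answered at $v^*$, and if so they determine the query.

Under this conditioning, each key in the definition of blindness is uniform on the unit sphere of a subspace of dimension at least $n/2$. The rows of later siblings remain independent Gaussians. Since $\|S\|\le12\sqrt b$, the query fails to be blind with probability at most
$$2Hb\,e^{-n/(576b)}+bN\,e^{-n/(200N)}.$$
There are at most $JT_0\le d^{L+2}$ queries. For small $c_1$, all answered queries are blind except with probability at most $1/8$.

Suppose $\mathcal E$ holds, the ideal run does not finish, and all its queries are blind. Couple the true run to it by giving each query the coin of its last probe. By Lemma 9 the two runs coincide, so the output is blind and the algorithm fails.

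Hence $\mathbb P(\text{success}\cap\mathcal E)\le1/4$. Some instance in $\mathcal E$ therefore has success probability at most $1/2$.

**Choice of $N$.** We have
$$T_0\gtrsim N\min\big\{d/\log d,\ \max\{1,(\kappa/\sqrt N)^q\}\big\}.$$
Taking $N=b$ gives $T_0\gtrsim\min\{d,\gamma^2\}/\log d$. For the second term of the theorem, let $N_*=\kappa^2d^{-2/q}$.

- If $N_*\le10^6$, then $\kappa^q\lesssim d$. Taking $N=10^6$ gives $T_0\gtrsim\kappa^q/\log d$.
- Otherwise take $N=\min\{b,\lfloor N_*\rfloor\}$. Then $(\kappa/\sqrt N)^q\ge d$, so $T_0\gtrsim\min\{d^2,d\gamma^2,d^{1-2/q}\kappa^2\}/\log^2d$.

Choosing the better value of $N$ and using $J\ge c_2K$ proves the theorem. ∎

### D.6 Proof of Corollary 1

Run Algorithm 1 with accuracy $\varepsilon/3$ and $\delta=1/9$, stop if it exceeds its call bound, and return a uniformly random iterate. By Markov's inequality, this succeeds with probability at least $7/9$. Together with Theorem 2, this gives the upper bound.

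If $\gamma^2\le d$, the first term in Theorem 3 supplies $\gamma^2$. If $\gamma\le\kappa$, then $\gamma^2\le\min\{\kappa^q,d^{1-2/q}\kappa^2\}$, so that term is redundant. In both cases the bounds match. ∎

### D.7 Proof of Corollary 2

Condition (3) holds for small $\varepsilon$ whenever $L>\max\{2,2/a\}$. Theorems 1–3 then give the first row of the table. With $\sigma=0$ they give the fourth.

*Values only.* Such an algorithm is subject to Theorem 3 for arbitrarily large $\sigma$. Tuning (c) and Theorem 2 match the resulting bound.

*Subgradients only.* Tuning (a) gives the upper bound. For the lower bound, apply Theorem 3 with zero noise and Lipschitz constant $G'=\varepsilon K^{1/L}$, which is at most $G$ for small $\varepsilon$. Success with probability above $1/2$ then needs $\Omega(K/\log^2d)$ exact calls.

Replace each exact subgradient $g$ by $\xi g/\pi'$, where $\xi\sim\mathrm{Bernoulli}(\pi')$ and $\pi'=(2G'/\sigma)^q<1$. This oracle satisfies the $p$-BCM bound. An algorithm with $T$ calls to it can be simulated with at most $12\pi'T$ exact calls, except with probability $1/12$. Since $2/3-1/12>1/2$, we obtain $T\ge\varepsilon^{-2-q+2q/L+o(1)}$. The integer $L$ can be taken arbitrarily large.

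*Smooth functions.* If $\nabla f$ is $\rho$-Lipschitz, then $\|D_h-\nabla f\|\le\rho h\sqrt d/2$. Gradient descent with small $h$ reaches $\|\nabla f(x)\|\le\varepsilon/2$ in $O(K)$ steps of $d+1$ calls each. By Lemma 3 with $u=0$, such a point is $\varepsilon$-stationary. ∎
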